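# Winding Transition States and a Sharp Index–Energy Law for Conserved Phase Fields on the Square Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shrinking dimer dynamics (CSDD) of Zhang and Du has constrained index-1 saddle points as its stable steady states, and it has been used to compute critical nuclei. We study how much the index reveals about such a state in their nucleation model, the quartic Cahn–Hilliard energy on the periodic square $(-1,1)^2$. The mean composition $c_0\in(-1,1)$ is fixed and the gradient coefficient $\alpha$ tends to zero. We construct at least $(\frac{3}{2\pi}-o(1))(1-|c_0|)^2/(\alpha\log^2\alpha)$ index-1 saddles that are distinct and nondegenerate modulo translations. Each is a long winding stripe with one neck, at which CSDD with fixed relaxation constants has linear convergence rate $O(\alpha^2\log^4\alpha)$. We also show that, for $0\le\beta<1$, the supremum of $\alpha\int|\nabla\phi|^2$ over critical points of index at most $\alpha^{-\beta}$ is asymptotic to $8(1-|c_0|)/(3(1-\beta)|\log\alpha|)$. For $\beta=0$ the new saddles attain this value asymptotically.

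**Keywords:** Constrained saddle point, shrinking dimer dynamics, Morse index, Cahn–Hilliard energy, critical nuclei, interacting interfaces

## 1. Introduction

A walker-type method, such as the dimer method [12], recognizes a transition state by a local test: the force vanishes and the Hessian has one negative eigenvalue. In applications one usually wants a particular transition state, for instance the critical nucleus of a binary mixture [3]. It is therefore useful to know how many other states pass the test, and how different they can be from the intended one.

Zhang and Du [20] introduced the constrained shrinking dimer dynamics (CSDD) and identified its linearly stable steady states with constrained index-1 saddles. They applied it to a conserved phase field on a periodic square with small gradient coefficient $\alpha$, and obtained localized nuclei. A nucleus of diameter $O(\sqrt\alpha)$ has interfacial energy $D=\alpha\int|\nabla\phi|^2=O(\alpha)$. One might hope to strengthen the stability theorem for this model, so that the stable states are few, or have small interfacial energy, or attract at a reasonable rate. The present work gives limits on all three improvements.

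Much is known about individual critical points of this energy. Spikes and multiple spikes were constructed in [1, 19], and droplets and mountain passes on large tori in [10]. Choksi and Sternberg [5] obtained local minimizers near a fixed disc or strip on the two-dimensional torus. Such a fixed sharp interface has $D=O(\sqrt\alpha)$.

In the other direction, Wang and Wei [17, 18] proved curvature and separation estimates for stable layers of the Allen–Cahn equation, where the Lagrange multiplier is zero; see also [4]. In units of $\sqrt\alpha$, layers that are stable in a disc of radius $R$ are at least about $\sqrt2\log R$ apart. For zero multiplier this leads to $D=O(1/|\log\alpha|)$, with twice the optimal constant. The recent energy growth estimates in [9, 14] concern finite-index solutions on the whole space, again with zero multiplier.

We prove two theorems for the quartic potential on the square torus, with fixed $c_0\in(-1,1)$ and $\alpha\to0$. Theorem 3.5 constructs a nondegenerate index-1 saddle for almost every primitive winding vector of length below $(1-|c_0|)/(\sqrt{2\alpha}\,|\log\alpha|)$. Theorem 4.5 determines, with its constant, the largest interfacial energy compatible with index $\alpha^{-\beta+o(1)}$ for each $0\le\beta<1$. It assumes nothing about the energy or the multiplier. To our knowledge, neither the count nor the sharp law was known.

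Both results come from one geometric fact. A torus of side $L$ can hold a stripe of length nearly $L^2$, and stability is governed by this length. The sharp constant therefore requires test functions that follow one interface many times around the torus.

The paper proceeds as follows. Section 2 describes the model and its relation to CSDD. Section 3 constructs the saddles, and Section 4 proves the matching bound. Section 5 discusses the scope of the results.

## 2. The Conserved Nucleation Problem

### 2.1. Constrained critical points

Let $\Omega=(-1,1)^2$ with periodic boundary conditions, and let $W(c)=(c^2-1)^2/4$. Up to an additive constant, the problem in [20, Section 4.3] is

$$E(\phi)=\int_\Omega\frac\alpha2|\nabla\phi|^2+W(\phi),\qquad \int_\Omega(\phi-c_0)=0 .$$

Its critical points solve $-\alpha\Delta\phi+W'(\phi)=\mu$ for a constant $\mu$. Let $P$ be the $L^2$ projection onto functions of mean zero. The projected Hessian is $\hat H=P(-\alpha\Delta+W''(\phi))$, acting on such functions, and $\operatorname{ind}\phi$ is the number of its negative eigenvalues.

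We call $\phi$ a *nondegenerate index-1 saddle* if $\operatorname{ind}\phi=1$ and $\ker\hat H$ is spanned by the translation modes $\partial_1\phi,\partial_2\phi$. We write

$$D(\phi)=\alpha\int_\Omega|\nabla\phi|^2 .$$

### 2.2. Relation to the shrinking dimer dynamics

With $F_{1,2}=-P\nabla E(\phi\pm lv/2)$ and relaxation constants $\tau_i>0$, the CSDD is

$$\tau_1\dot\phi=(I-2vv^T)\frac{F_1+F_2}2,\qquad \tau_2\dot v=(I-vv^T)\frac{F_1-F_2}l,\qquad \tau_3\dot l=-l,$$

where $v$ has mean zero and unit norm.

Let $\phi$ be a nondegenerate index-1 saddle with lowest eigenpair $(\lambda_1,v)$. As in [20, Theorem 2.3], the linearization at $(\phi,v,0)$ is block triangular. Its diagonal blocks are $-|\hat H|/\tau_1$, $-(\hat H-\lambda_1)/\tau_2$ on $v^\perp$, and $-1/\tau_3$. Thus the steady state is linearly stable modulo translations, and its decay rate is at most $|\lambda_1|/\tau_1$.

### 2.3. Rescaling

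Replacing $\phi$ by $-\phi$ if necessary, we assume $c_0\le0$ in all proofs and put $\theta=(1-|c_0|)/2\in(0,\frac12]$. The function $u=\phi(\sqrt\alpha\,\cdot)$ lives on a square torus of side $L=2/\sqrt\alpha$. It is a constrained critical point of $\mathcal E(u)=\int\frac12|\nabla u|^2+W(u)$, and

$$\Delta u=W'(u)-\mu,\qquad D(\phi)=\alpha\int|\nabla u|^2. \tag{1}$$

The eigenvalues of the Hessian are unchanged.

On any flat torus, the extreme values $u_-<u_+$ of a nonconstant solution satisfy $W'(u_+)\le\mu\le W'(u_-)$. Hence $u_+^2+u_+u_-+u_-^2\le1$. So $u$ and $\mu$ are bounded by absolute constants, and by elliptic estimates so is each derivative of $u$. Moreover $|u|\le1+o(1)$ if $\mu\to0$.

The planar profile is $q(t)=\tanh(t/\sqrt2)$, with $\sigma=\int q'^2=2\sqrt2/3$. The operator $-\partial_t^2+W''(q)$ on $\mathbb R$ is nonnegative, has kernel spanned by $q'$, and has a spectral gap above zero.

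## 3. Construction of Winding Transition States

We use a Lyapunov–Schmidt reduction for interacting layers, of the kind developed in [8]. Here it must be uniform in the winding vector and must also determine the index.

### 3.1. The reduced problem

The width of a stripe will be governed by

$$J_\kappa(h)=\int_0^1\tfrac12h'^2-\kappa e^h,\qquad h\in H^1(\mathbb R/\mathbb Z),\quad\int_0^1h=0 .$$

Its Euler–Lagrange equation is familiar from mean field and thin film models [13, 15]. We need the following quantitative statement.

**Lemma 3.1.** *For small $\kappa>0$, put $\ell=\log(1/\kappa)$. Then $J_\kappa$ has an even critical point $h_\kappa$ with*

$$\max h_\kappa\sim\ell,\qquad \min h_\kappa\sim-\ell/2,\qquad \kappa e^{h_\kappa}\le C\ell^2,\qquad |h_\kappa'|\le C\ell .$$

*Relative to $\int g'^2$, the form $J_\kappa''(h_\kappa)$ has one eigenvalue below $-c$ and a simple zero eigenvalue with eigenfunction $h_\kappa'$. The rest of its spectrum lies above $c\ell^{-2}$. Here $c,C>0$ are absolute constants.*

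**Proof.** For small $\varepsilon>0$, solve $\zeta''=2\varepsilon-2e^\zeta$ with $\zeta(0)=\zeta'(0)=0$. Then $\zeta'^2=4(1-e^\zeta+\varepsilon\zeta)$. The solution is even and periodic, and it decreases on a half period $[0,s_1]$. Let $\bar\zeta$ be its mean.

With $v=-\varepsilon\zeta$ we have

$$\varepsilon\,ds=\frac{dv}{2\sqrt{1-v-e^{-v/\varepsilon}}}.$$

The radicand is concave, vanishes at $0$ and at a point $v_\varepsilon\to1$, and is at least $c\min(v,v_\varepsilon-v)$ in between. Dominated convergence gives

$$\varepsilon s_1\to1,\qquad\varepsilon\zeta(s_1)\to-1,\qquad\varepsilon\bar\zeta\to-2/3 .$$

The function $h(t)=\zeta(2s_1t)-\bar\zeta$ is critical for $\kappa=8s_1^2e^{\bar\zeta}$. This value is continuous in $\varepsilon$ and tends to zero, so every small $\kappa$ occurs. Since $\varepsilon\ell\to2/3$, the bounds on $h_\kappa$ follow.

In the variable $s=2s_1t$, the Rayleigh quotient is $\mathfrak q(g)/\int g'^2$, where

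$$\mathfrak q(g)=\int_{-s_1}^{s_1}g'^2-2e^\zeta g^2 .$$

Locally $e^\zeta\to\operatorname{sech}^2s$. Let $s_0>1$ be the point where $\zeta=\log\varepsilon$. Then $\zeta$ is concave on $[0,s_0]$ and convex on $[s_0,s_1]$. Since $\zeta(1)<-1/2$ and $\zeta(s_1)<-s_1/2$, we get $\zeta\le-s/2$ on $[1,s_1]$, which justifies the limits below.

A suitable cutoff of $\operatorname{sech}s$ makes the limiting form negative. Subtracting its mean, which is $O(1/s_1)$, gives an admissible function with quotient below $-c$.

Suppose $g$ is even and $g(1)=0$. Then $\int_0^12e^\zeta g^2\le\frac8{\pi^2}\int_0^1g'^2$. Also $g(s)^2\le(s-1)\int_1^{s_1}g'^2$ for $s\ge1$, and

$$\int_1^{s_1}2(s-1)e^\zeta\,ds\to2\log(1+e^{-2})<\tfrac13 .$$

Hence $\mathfrak q(g)\ge c\int g'^2$.

Suppose $g$ is odd and $g(s_0)=0$. On $(0,s_1)$ the function $\psi=-\zeta'$ is positive and solves $\psi''+2e^\zeta\psi=0$. It increases up to $s_0$ and then decreases. Writing $g=\psi\chi$, we obtain

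$$\mathfrak q(g)=2\int_0^{s_1}\psi^2\chi'^2,\qquad |g(s)|=\psi(s)\Big|\int_{s_0}^s\chi'\Big|\le\int_0^{s_1}\psi|\chi'| .$$

Thus $\int g^2\le s_1^2\mathfrak q(g)$, and $\int g'^2\le(1+2s_1^2)\mathfrak q(g)$.

The quotient is therefore at least $c\ell^{-2}$ on a subspace of codimension two. As $h_\kappa'$ lies in the kernel, the min–max principle finishes the proof. □

### 3.2. Formulation of the approximate stripes

Consider a torus $\mathbb T$ whose lattice is generated by $(\Lambda,0)$ and $(x_0,T)$, with arbitrary $x_0$. Put $d=\theta T$ and $d_c=\sqrt2\log\Lambda$. For a fixed $\gamma\in(0,1)$, assume

$$(1+\gamma)d_c\le d\le d_c/\gamma. \tag{2}$$

We let $\Lambda\to\infty$. Constants depend only on $\gamma$ and $\theta$, and $A\preceq B$ means $|A|\le CT^CB$.

Let $Z=\{f\in H^1(\mathbb R/\Lambda\mathbb Z)^2:\int(f_1+f_2)=0\}$, with the $H^1$ norm. For $f\in Z$ define

$$t_1=\tfrac d2+f_1(x)+y,\qquad t_2=\tfrac d2+f_2(x)-y,\qquad U_f=-1+\Pi\big(q(t_1)+q(t_2)\big),$$

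where $\Pi g(x,y)=\sum_{j\in\mathbb Z}g(x-jx_0,y-jT)$. This is a stripe of width $\omega=d+f_1+f_2$. Since $\int(q(t_1)+q(t_2))\,dy=2\omega$, its mean is exactly $c_0$.

Introduce functions $h,\xi$ of $x/\Lambda\in\mathbb R/\mathbb Z$, and a second norm, by

$$f_{1,2}=-\frac h{2\sqrt2}\pm\xi,\qquad |f|_*^2=\int_0^1|h'|^2+|\xi'|^2+|\xi|^2 .$$

Thus $\omega=d-h/\sqrt2$. Set

$$\kappa=48\Lambda^2e^{-\sqrt2d}=48e^{-\sqrt2(d-d_c)},\qquad J^0(f)=J_\kappa(h)+4\int_0^1\xi'^2 .$$

By (2), $\log(1/\kappa)$ is comparable to $T$.

The base point $f^0$ has $\xi=0$ and either $h=0$ (the flat case) or $h=h_\kappa$ (the pinched case). We work in the *complex* ball $\mathfrak B=\{|f-f^0|_*<T^{-2}\}$ and extend all forms bilinearly. Cauchy's estimates will then give derivative bounds. Recall that $q'$ and its derivatives are $O(e^{-\sqrt2|\operatorname{Re}t|})$ for $|\operatorname{Im}t|\le1$.

Lemma 3.1 gives, on $\mathfrak B$,

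$$\|f'\|_{L^2}^2\preceq\Lambda^{-1},\qquad e^{-\sqrt2\omega}\preceq\Lambda^{-2}. \tag{3}$$

The largest width is at most $d+(d-d_c)/2+o(T)$. Since $T\ge2d$, consecutive copies of the stripe are separated by at least

$$(d+d_c)/2-o(T)\ge(1+\gamma/3)d_c. \tag{4}$$

Products of profiles from different copies, summed over all pairs, are therefore $O(\Lambda^{-2-2\gamma/3})$ pointwise.

**Lemma 3.2.** *On $\mathfrak B$ we have $\frac{4\Lambda}\sigma(\mathcal E(U_f)-2\sigma\Lambda)=J^0(f)+O(\Lambda^{-\gamma/2})$.*

**Proof.** By (3) and (4), terms involving different copies contribute $\preceq\Lambda^{-1-2\gamma/3}$ to $\mathcal E$. It remains to compute the energy of one copy on the cylinder $(\mathbb R/\Lambda\mathbb Z)\times\mathbb R$.

Put $a=1-q(t_1)$, $b=1-q(t_2)$ and $W_0(z)=W(1-z)=z^2-z^3+z^4/4$. Integration by parts, using $a_{yy}=W_0'(a)$, gives

$$\int\tfrac12(a_y+b_y)^2+W_0(a+b)\,dy=2\sigma+\int a(b^3-3b^2)+\tfrac32a^2b^2\,dy .$$

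With $\varepsilon=e^{-\sqrt2\omega}$ and $z=e^{-\sqrt2t_2}$ we have

$$a=\frac{2\varepsilon}{z+\varepsilon},\qquad b=\frac{2z}{1+z},\qquad dy=\frac{dz}{\sqrt2z}.$$

For complex $f$, rotate the ray of integration to $z>0$. The last integral equals

$$\sqrt2\,\varepsilon\int_0^\infty\frac{b^3-3b^2}{z^2}\,dz+O(T|\varepsilon|^2)=-8\sqrt2\,\varepsilon+O(T|\varepsilon|^2).$$

The $x$-derivative contributes $\frac\sigma2(f_1'^2+f_2'^2)+O(T|\varepsilon||f'|^2)$. Now integrate in $x$, using (3) and $f_1'^2+f_2'^2=\Lambda^{-2}(h'^2/4+2\xi'^2)$. □

Let $Y$ be the mean-zero subspace of $H^1(\mathbb T)$, with norm $\|\cdot\|$.

**Lemma 3.3.** *There are a closed subspace $Y_0\subset Y$ and analytic maps $\Psi:\mathfrak B\times Y_0\to c_0+Y$ and $z:\mathfrak B\to Y_0$, real on real arguments, such that $F=\mathcal E\circ\Psi$ has the following properties.*

1. *$\partial_zF(f,z(f))=0$ and $\|\Psi(f,z(f))-U_f\|\preceq\Lambda^{-1}$.*
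2. *At $(f,z(f))$ with $f$ real, $\partial_z^2F$ is coercive, and $D\Psi:Z\times Y_0\to Y$ is an isomorphism with uniformly bounded inverse.*
3. *Let $\mathcal J(f)=\frac{4\Lambda}\sigma(F(f,z(f))-2\sigma\Lambda)$. On the ball of half the radius, the first two derivatives of $\mathcal J-J^0$ are $O(\Lambda^{-\gamma/3})$ with respect to $|\cdot|_*$.*

*The maps commute with $(x,y)\mapsto(-x,-y)$ and, in the flat case, with translations in $x$.*

**Proof.** *Coordinates.* For $g\in Z$, and for $w\in Y$ lifted to the plane, put

$$I_fg=\Pi\big(g_1q'(t_1)+g_2q'(t_2)\big),\qquad m_i(x)=\int_{\mathbb R}w\,q'(t_i)\,dy,\qquad C_fw=(m_1-\bar m,\,m_2-\bar m),$$

where $\bar m$ is the mean of $(m_1+m_2)/2$. Thus $I_f$ is the derivative of $U_f$.

Write $t_i^0$ for $t_i$ at $f=f^0$. The function $x\mapsto(\int|w|^2e^{-|t_i^0|}dy)^{1/2}$ has $L^2$ norm at most $C\|w\|_{L^2}$. By the Sobolev inequality in $x$, its supremum is at most $C\|w\|$. Consequently $I_f:Z\to Y$ and $C_f:Y\to Z$ are uniformly bounded and analytic in $f$. Their derivatives in a direction $g$ have norm at most

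$$C(\|g\|_\infty+\|g'\|_{L^2})\le C\min(\|g\|_Z,|g|_*).$$

By (3) and (4), $C_{f^0}I_{f^0}=\sigma\,\mathrm{Id}+o(1)$. We may therefore define

$$Y_0=\ker C_{f^0},\qquad P_f=\mathrm{Id}-I_{f^0}(C_fI_{f^0})^{-1}C_f,\qquad\Psi(f,z)=U_f+P_fz .$$

Then $C_fP_f=0$, and $\|P_fz-z\|\le CT^{-2}\|z\|$ on $Y_0$. For $\|z\|=o(1)$, the derivative $D\Psi$ differs by $o(1)$ from $(g,w)\mapsto I_{f^0}g+w$, whose inverse is uniformly bounded.

*Coercivity.* Let $Q_0=\mathcal E''(U_{f^0})$. Take a quadratic partition of unity that isolates the regions $|t_i^0|<\sqrt T$ and has gradients $o(1)$. Use the spectral gap of the planar profile on each vertical segment in these regions, and $W''\ge1$ elsewhere. This gives

$$Q_0(w)\ge c\|w\|^2-C\sum_i\|m_i\|_{L^2}^2\qquad\text{for real }w\in H^1(\mathbb T). \tag{5}$$

For $w\in Y_0$, both moments equal the constant $\bar m$. Write $w=aX+\tilde w$, where $a=\bar m/\sigma$ and $X=\Pi(q'(t_1^0)+q'(t_2^0))$. The moments of $\tilde w$ are $O(|a|/\Lambda)$ pointwise. Since $\int X=4\Lambda$ and $\int w=0$, we have $a^2\Lambda\le T\|\tilde w\|^2$. As $\|X\|^2\le C\Lambda$, it follows that $\|w\|^2\le CT\|\tilde w\|^2$.

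Pointwise, $X_x\preceq\Lambda^{-1}$ and $-X_{yy}+W''(U_{f^0})X\preceq\Lambda^{-2}$. Thus $Q_0(X,\cdot)$ has norm $\preceq\Lambda^{-1/2}$, and $Q_0(w)-Q_0(\tilde w)\preceq\Lambda^{-1}\|\tilde w\|^2$. Applying (5) to $\tilde w$ yields

$$Q_0(w)\ge cT^{-1}\|w\|^2\qquad\text{for real }w\in Y_0. \tag{6}$$

*Residual.* Let $C_fw=0$. The expression $-\partial_y^2U_f+W'(U_f)$ consists of products of different profiles, so it is $\preceq\Lambda^{-2}$ pointwise. Differentiating $m_i=\bar m$ gives

$$\int_{\mathbb T}\partial_xU_f\,w_x=-\sum_i\int_0^\Lambda f_i'^2\int_{\mathbb R}q''(t_i)\,w\,dy\,dx\preceq\Lambda^{-1}\|w\| .$$

Hence $\|\partial_zF(f,0)\|\preceq\Lambda^{-1}$.

*Solving for $z$.* The function $F$ is a quartic polynomial in $z$. Its cubic and quartic coefficients are uniformly bounded, by the Sobolev inequality on unit discs. By (6), $\partial_z^2F(f,0)=Q_0+O(T^{-2})$ has an inverse of norm $O(T)$.

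The contraction principle gives a unique zero $z(f)$ of $\partial_zF$ with $\|z\|\le T^{-2}$. It is analytic, and $\|z(f)\|\preceq\Lambda^{-1}$. This proves statements 1 and 2, and uniqueness gives the symmetries. Finally, $F(f,z(f))-\mathcal E(U_f)\preceq\Lambda^{-2}$. Statement 3 follows from Lemma 3.2 and Cauchy's estimates, which lose only a factor $O(T^4)$. □

### 3.3. Analysis of the exact critical points

**Lemma 3.4.** *Under (2), for large $\Lambda$, there are two constrained critical points $u^\flat,u^\sharp$ on $\mathbb T$, each with $\int|\nabla u|^2\sim2\sigma\Lambda$.*

1. *$u^\flat$ depends only on $y$ and has index zero.*
2. *$u^\sharp$ is a nondegenerate index-1 saddle. It is positive on $y=0$ and negative on $y=T/2$, and its negative eigenvalue satisfies $|\lambda_1|\le CT^2\Lambda^{-2}$.*

**Proof.** By Lemma 3.3, a real critical point $f$ of $\mathcal J$ gives a critical point $u=\Psi(f,z(f))$ with the stated Dirichlet integral. Moreover $\frac\sigma{4\Lambda}\mathcal J''(f)$ is the Schur complement of the coercive block $\partial_z^2F$. So $\mathcal J''(f)$ and $\mathcal E''(u)|_Y$ have the same index and nullity.

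In the flat case, the only element of $Z$ fixed by all the symmetries is zero. Hence $f=0$ is critical, and $u$ is independent of $x$. The form $(J^0)''(0)$ is uniformly positive on $\{\int\xi=0\}$, so index plus nullity is at most one. Since $u_y\ne0$ lies in the kernel, the index is zero.

In the pinched case, the reflection fixes exactly the functions with $h$ even and $\xi$ odd. On this subspace, $(J^0)''(f^0)$ has an inverse of norm $O(T^2)$ by Lemma 3.1. The third derivative of $J^0$ is $O(T^2)$ on $\mathfrak B$. The contraction principle therefore gives a critical point $f$ of the restricted $\mathcal J$, with $|f-f^0|_*\le\Lambda^{-\gamma/4}$. By symmetry it is critical on all of $Z$.

We have $\mathcal J''(f)=(J^0)''(f^0)+o(T^{-2})$. The latter form has one eigenvalue below $-c$, two zero eigenvalues, and the rest of its spectrum above $cT^{-2}$. Thus $u$ has index at least one, and index plus nullity at most three.

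Both $u$ and $U_{f^0}$ are uniformly Lipschitz, and their difference is $o(1)$ in $L^2$ on every unit disc. Hence $\|u-U_{f^0}\|_\infty=o(1)$. This gives the signs on $y=0$ and $y=T/2$, and it shows that $u$ changes sign along $y=d/2$. So $u$ is not constant along any direction, and $u_x,u_y$ are independent elements of the kernel. The nullity is therefore two and the index is one.

Let $v$ be the $L^2$-normalized eigenfunction for $\lambda_1$. Since $W''\ge-1$, we have $\|v\|^2\le2$. Write $v=D\Psi[g,w]$, so that $\|g\|_Z\le C$. The bound $\kappa e^{h_\kappa}\le CT^2$ gives

$$\lambda_1\ge\frac\sigma{4\Lambda}\mathcal J''(f)[g,g]\ge-\frac{CT^2}\Lambda\cdot\frac1\Lambda\int_0^\Lambda|g|^2\,dx\ge-CT^2\Lambda^{-2}.\qquad\square$$

We now return to the square. A vector in $\mathbb Z^2$ is *primitive* if its entries are coprime.

**Theorem 3.5.** *Fix $c_0\in(-1,1)$ and $\delta\in(0,\frac12)$, and put*

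$$k_*=\frac{1-|c_0|}{\sqrt{2\alpha}\,|\log\alpha|}.$$

*For all sufficiently small $\alpha$ and every primitive $k$ with $\delta k_*\le|k|\le(1-\delta)k_*$, there is a nondegenerate index-1 saddle $\phi_k$ of $E$. Uniformly in $k$,*

$$D(\phi_k)\sim\frac{8\sqrt2}3|k|\sqrt\alpha,\qquad|\lambda_1(\phi_k)|\le C\alpha^2\log^4\alpha .$$

*If $k'\ne\pm k$, then $\phi_{k'}$ is not a translate of $\phi_k$. Consequently, as $\alpha\to0$, the number of translation classes of nondegenerate index-1 saddles is at least*

$$\Big(\frac3{2\pi}-o(1)\Big)\frac{(1-|c_0|)^2}{\alpha\log^2\alpha}.$$

**Proof.** Complete $k$ to a basis of $\mathbb Z^2$, and take the $x$-axis along $k$. The lattice $L\mathbb Z^2$ then has the form used above, with $\Lambda=L|k|$ and $T=L/|k|$. Here $\log\Lambda\sim|\log\alpha|$, and

$$d=\sqrt2\,|\log\alpha|\,k_*/|k|. \tag{7}$$

So (2) holds with $\gamma=\delta/2$, and Lemma 3.4 gives $\phi_k$ and both estimates.

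The function $\phi_k$ is positive on one closed geodesic of direction $k$ and negative on another. Closed geodesics of different directions intersect, so this property determines $\pm k$. Finally, a disc of large radius $\varrho$ contains $(3/\pi+o(1))\varrho^2$ pairs $\pm k$ of primitive vectors. Let $\alpha\to0$ and then $\delta\to0$. □

By Section 2.2, every $\phi_k$ gives a steady state of CSDD that is linearly stable modulo translations, with decay rate $O(\alpha^2\log^4\alpha)/\tau_1$.

## 4. The Largest Interfacial Energy at a Given Index

Let $u=u_L$ be nonconstant solutions of (1) with mean $c_0$ on square tori of side $L\to\infty$. Suppose that

$$Q(\psi)=\int|\nabla\psi|^2+W''(u)\psi^2$$

has at most $N=L^{2\beta+o(1)}$ negative eigenvalues, where $0\le\beta<1$. Removing the mass constraint raises the index by at most one, so this covers the constrained problem. Passing to a subsequence, we assume $\mu\to\mu_*$.

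Write $p=|\nabla u|$ and $\nu=\nabla u/p$, with $\nu=0$ where $p=0$. In this section $x$ and $y$ denote points of the torus, until the final proof. We call a quantity *negligible* if it is $o(L^2/\log L)$.

### 4.1. Local structure

Fix $0<\delta<(1-\beta)/10$ and put $R=L^\delta$. A maximal disjoint family of discs of radius $R$, each supporting a function with $Q<0$, has at most $N$ members. Let $\mathcal B_j$ be the union of the closed concentric discs of radius $jR$. Its area is $O(NR^2)$, which is negligible. For $x\notin\mathcal B_2$, the form $Q$ is nonnegative on functions supported in $B_R(x)$.

We use two known facts about such stable solutions of $\Delta u=g(u)$, with $g$ smooth.

* A bounded stable solution on $\mathbb R^2$ is constant or is a strictly monotone function of one Cartesian variable [2, 6, 11].
* If $\eta$ is Lipschitz and supported in a region of stability, then $\int_{\{p>0\}}p^2|\nabla\nu|^2\eta^2\le\int p^2|\nabla\eta|^2$. This is the Sternberg–Zumbrun inequality [16].

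Local limits of $u$ around points outside $\mathcal B_2$ are bounded stable entire solutions. A constant limit has absolute value at least $1/\sqrt3$. For a monotone limit with end values $a<b$, the first integral gives

$$W(t)-\mu_*t-\text{const}=(t-a)^2(t-b)^2/4 .$$

Comparing coefficients shows that $\mu_*=0$ and $b=-a=1$.

**Lemma 4.1.** *If $\mu_*\ne0$, then $\int p^2$ is negligible.*

**Proof.** All the local limits above are constant, so $|u|>1/2$ outside $\mathcal B_2$. Take $x\notin\mathcal B_3$. Changing the signs of $u$ and $\mu$ if necessary, assume $u>1/2$ on $B_R(x)$. Let $\eta$ be a cutoff in this disc, equal to one on $B_{R/2}(x)$, with $|\nabla\eta|\le C/R$.

The function $\psi=\Delta u$ satisfies $\Delta\psi=W''(u)\psi+6up^2$. Hence

$$0\le Q(\psi^+\eta)=\int(\psi^+)^2|\nabla\eta|^2-6\int up^2\psi^+\eta^2,$$

and so $\int p^2\psi^+\eta^2\le C$. Since $\nabla\psi=W''(u)\nabla u$, integration by parts gives

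$$\int(\psi^+)^3\eta^2=\int(\psi^+)^2\eta^2\Delta u\le CR .$$

By Hölder's inequality, $\int\psi^+\eta^2\le CR^{5/3}$. Also $|\int\psi\eta^2|\le CR$, so $\int|\psi|\eta^2\le CR^{5/3}$. Therefore

$$\int p^2\eta^2=-\int u\psi\eta^2+O(R)\le CR^{5/3}.$$

Summing over a cover yields $\int p^2\le CL^2R^{-1/3}+CNR^2$. □

From now on $\mu_*=0$. Compactness gives the following property.

**(P)** *For each fixed $r_0$, uniformly in $x\notin\mathcal B_2$, the function $u$ is within $o(1)$ in $C^2(B_{r_0}(x))$ of $\pm1$ or of a planar profile.*

Averaging (P) over discs of large fixed radius shows that $\int|u-\operatorname{sgn}u|=o(L^2)$. By the mass constraint,

$$|\{u>0\}|=(\theta+o(1))L^2. \tag{8}$$

Outside $\mathcal B_2$, the set $\Gamma=\{u=0\}$ is a smooth embedded curve. It has curvature $o(1)$ and bounded length in each unit disc.

**Lemma 4.2.** *Fix $K$. Uniformly for $a,b\in\Gamma$ with $a\notin\mathcal B_3$ and $|a-b|\le K\log L$, we have $\nu(b)=\pm\nu(a)+o(1)$.*

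**Proof.** Averaging (P) gives $\int_{B_t(a)}p^2=o(t^2)$, uniformly for $\sqrt R\le t\le R/2$. The Sternberg–Zumbrun inequality, with a logarithmic cutoff between these radii, yields

$$\int_{B_{\sqrt R}(a)}p^2|\nabla\nu|^2=o(1/\log L).$$

Fix $K'$, and consider a simple arc of $\Gamma$ through $a$ or $b$ of length at most $K'\log L$. Cover it by a chain of $O(\log L)$ discs of radius three, centered on the arc at unit spacing. These discs have bounded overlap, and $p\ge c$ on them.

By the Poincaré and Cauchy–Schwarz inequalities, the averages of $\nu$ over any two of the discs differ by $o(1)$. By (P), so do its values. Thus the arc turns through an angle $o(1)$, and in particular it cannot close up.

Suppose the tangent lines at $a$ and $b$ made an angle bounded away from zero. For large fixed $K'$, the two nearly straight arcs would cross transversally. This is impossible because $\Gamma$ is embedded. □

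On every scale $O(\log L)$ around such a point $a$, the curve $\Gamma$ therefore consists of graphs of slope $o(1)$ over its tangent line at $a$. We call them *layers*. The signs in $\nu=\pm\nu(a)+o(1)$ alternate between consecutive layers. By (P), the distances between layers tend to infinity.

### 4.2. An integral form of the stability condition

Put $V=(2-3u^2)^+$ and $\rho=Vp$. Let $G$ be the Green function of $A=-\Delta+W''(u)+V$. Its potential lies between $1$ and $2+o(1)$. By comparison, $G$ is positive with a logarithmic singularity, and

$$c|x-y|^{-1/2}e^{-(\sqrt2+o(1))|x-y|}\le G(x,y)\le Ce^{-|x-y|}\qquad(|x-y|\ge1). \tag{9}$$

Differentiating (1) gives $A\nabla u=\rho\nu$, so

$$p(x)=\int G(x,y)\rho(y)\,\nu(x)\cdot\nu(y)\,dy. \tag{10}$$

Write $dm=G(x,y)\rho(x)\rho(y)\,dx\,dy$. For bounded $\eta$, let $\psi=A^{-1}(\rho\eta)$. Using $V(\psi-p\eta)^2\ge0$ and (10), we obtain

$$Q(\psi)\le\int\rho p\eta^2-\int\rho\eta\psi=\iint\big[\nu(x)\cdot\nu(y)\,\eta(x)^2-\eta(x)\eta(y)\big]\,dm=:B(\eta). \tag{11}$$

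Hence $B$ cannot be negative definite on a space of dimension greater than $N$. This is the Birman–Schwinger principle. The resulting form resembles the second variation of a nonlocal perimeter [7].

By (P), outside $\mathcal B_3$ the support of $\rho$ lies within distance two of $\Gamma$, and $\rho\ge c$ within distance one of $\Gamma$. The nearest-point projection $\pi$ onto $\Gamma$ is well defined on this neighborhood.

For points $x,y$ of this support with $|x-y|\le10\log L$, write $x\sim y$ if $\pi x$ and $\pi y$ lie on the same layer, and $x\bowtie y$ otherwise. Both relations are symmetric. Define

$$S(x)=\int_{\{y:\,y\bowtie x\}}G(x,y)\rho(y)\,dy .$$

**Lemma 4.3.** *If $\eta$ is supported within distance two of $\Gamma'=\Gamma\setminus\mathcal B_4$, then*

$$B(\eta)\le\frac12\iint_{x\sim y}(\eta(x)-\eta(y))^2\,dm-(1-o(1))\int\rho S\eta^2-\iint_{x\bowtie y}\eta(x)\eta(y)\,dm+CL^{-9}\int\rho\eta^2 .$$

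**Proof.** By (9), pairs with $|x-y|>10\log L$ contribute at most the last term. For $x\sim y$, use $\nu(x)\cdot\nu(y)\le1$ and symmetrize.

Near the two layers adjacent to that of $x$, we have $\nu(x)\cdot\nu(y)=-1+o(1)$. It therefore suffices to show that all further layers contribute $o(S(x))+O(L^{-9})$ to $S(x)$.

Let $\Gamma^+$ be the adjacent layer above $x$, and put $g=G(x,\cdot)$. Choose a cutoff $\chi$, bounded in $C^2$, supported in the part of $B_{10\log L+1}(x)$ above $\Gamma^+$. Take it equal to one at the points of $B_{10\log L}(x)$ lying more than $1/2$ above $\Gamma^+$.

On the support of $\chi$ we have $Ag=0$. The Harnack and gradient estimates give $|\nabla g|\le Cg$ there. Thus

$$A(\chi g)\le C\rho g\,\mathbf 1_{\mathcal T}+CL^{-10}\mathbf 1_{\mathcal A},$$

where $\mathcal T$ is the part of $B_{10\log L}(x)$ within distance $1/2$ of $\Gamma^+$, and $\mathcal A$ is the outer annulus of width one.

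Apply $A^{-1}$ and integrate against $\rho$ over the further layers above $x$. Their distance from $\mathcal T$ tends to infinity. By (9), the result is at most $o(1)\int_{\mathcal T}\rho g+O(L^{-9})$, and $\int_{\mathcal T}\rho g\le S(x)$. The layers below $x$ are treated in the same way. □

### 4.3. Separation of the interfaces

Set

$$r=L^{2-2\beta-4\delta},\qquad d_0=\sqrt2\log(r/R)=\sqrt2\,(2-2\beta-5\delta)\log L .$$

Call a point of $\Gamma'$ *crowded* if another layer passes within distance $d_0$ of it.

**Lemma 4.4.** *The set of crowded points has negligible length.*

**Proof.** The components of $\Gamma'$ are closed curves, or arcs with ends on $\partial\mathcal B_4$. The length of $\Gamma'\cap\mathcal B_5$ is $O(NR^2)$, so at most $O(NR)$ of the arcs leave $\mathcal B_5$. Discard the arcs contained in $\mathcal B_5$ and those shorter than $rR$. Their total length is $O(NrR^2)$, which is negligible.

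Cut each remaining component of length at least $rR$ into arcs of length between $rR$ and $2rR$. Keep the shorter closed components whole. Call the resulting pieces $\Gamma_i$.

On an arc $\Gamma_i$, let $\eta_i$ be the minimum of $1$ and $r^{-1}$ times the arclength distance to its ends. On a whole closed component, let $\eta_i=1$. Put $\eta_i=0$ on the rest of $\Gamma$, and extend it by $\pi$ to distance two.

If $x\sim y$, the arclength from $\pi x$ to $\pi y$ is at most $2|x-y|+8$. By (9),

$$\iint_{x\sim y}(\eta_i(x)-\eta_i(y))^2\,dm\le C|\Gamma_i|r^{-2}. \tag{12}$$

Call a piece *bad* if its crowded points make up more than a fraction $3/R$ of its length. On a bad piece, $\eta_i=1$ on a set of crowded points of length at least $|\Gamma_i|/R$. Within distance one of these points, (9) gives $S\ge L^{-o(1)}e^{-\sqrt2d_0}=L^{-o(1)}R^2r^{-2}$. Hence

$$S_i:=\int\rho S\eta_i^2\ge L^{-o(1)}R\,|\Gamma_i|r^{-2}. \tag{13}$$

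Let $\eta=\sum a_i\eta_i$, summed over the bad pieces. At most two terms of this sum differ between any given $x$ and $y$. Lemma 4.3, (12), (13) and $r\le L^2$ give

$$B(\eta)\le-(1-o(1))\sum_iS_ia_i^2-\sum_{i,j}M_{ij}a_ia_j,\qquad M_{ij}=\iint_{x\bowtie y}\eta_i(x)\eta_j(y)\,dm .$$

Since $2|\eta(x)\eta(y)|\le\eta(x)^2+\eta(y)^2$, the symmetric matrix $(M_{ij}/\sqrt{S_iS_j})$ has its eigenvalues in $[-1,1]$. Its trace is nonnegative, so at least one third of them are at least $-1/2$. The form $B$ is negative definite on the corresponding subspace.

By (11), there are at most $3N$ bad pieces, of total length at most $6NrR$. On the other pieces, the crowded points have length at most $3|\Gamma'|/R\le CL^2/R$. Both quantities are negligible. □

### 4.4. The sharp law

**Theorem 4.5.** *Fix $c_0\in(-1,1)$. Let $N_\alpha\ge0$ satisfy $\log(1+N_\alpha)/|\log\alpha|\to\beta\in[0,1)$. Then*

$$\lim_{\alpha\to0}\;|\log\alpha|\,\sup\{D(\phi):\phi\text{ a constrained critical point},\ \operatorname{ind}\phi\le N_\alpha\}=\frac{8(1-|c_0|)}{3(1-\beta)} .$$

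*If the supremum is taken over nondegenerate index-1 saddles, the limit is $\frac83(1-|c_0|)$.*

**Proof.** *Upper bound.* By Lemma 4.1 we may assume $\mu_*=0$. Let $\Gamma''$ be the uncrowded part of $\Gamma'$, and put $\ell=K\log L$ with $K$ fixed.

Suppose $B_\ell(z)$ meets $\Gamma''$, and choose coordinates in which the nearby layers are graphs of slope $o(1)$. From each point of $\Gamma''\cap B_\ell(z)$, draw an open vertical segment of length $d_0/2$ into $\{u>0\}$. These segments avoid $\Gamma$ and are disjoint, because their base points are uncrowded. Hence

$$|\{u>0\}\cap B_{\ell+d_0}(z)|\ge(1-o(1))\frac{d_0}2\,|\Gamma''\cap B_\ell(z)| .$$

Integrate in $z$, use (8) and Lemma 4.4, and let $K\to\infty$ after $L\to\infty$. This gives

$$|\Gamma'|\le(1+o(1))\,2\theta L^2/d_0. \tag{14}$$

Now fix a large $t$. The integral of $p^2$ over $\mathcal B_5$ is negligible. By (P) and normal coordinates, the remaining points within distance $t$ of $\Gamma$ contribute at most $(\sigma+o(1))|\Gamma'|$.

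All other points are at distance at least $t-2$ from the support of $\rho$. By (9), (10) and the boundedness of $p$, they contribute at most

$$Cte^{-t}\int\rho\le Cte^{-t}(|\Gamma'|+NR^2).$$

Letting $t\to\infty$ after $L\to\infty$, we obtain from (14)

$$D=\frac4{L^2}\int p^2\le(1+o(1))\frac{8\sigma\theta}{d_0}.$$

Since $\log L\sim\frac12|\log\alpha|$, the upper bound follows as $\delta\to0$.

*Lower bound for $\beta=0$.* Take $k=(n,1)$ with $|k|\sim(1-2\delta)k_*$. Lemma 3.4, applied as in Theorem 3.5, gives a critical point of index zero and a nondegenerate index-1 saddle. Both satisfy

$$|\log\alpha|\,D\to\tfrac83(1-2\delta)(1-|c_0|).$$

Now let $\delta\to0$.

*Lower bound for $\beta>0$.* Fix $\beta'\in(0,\beta)$ and take $k=(n,1)$ with $|k|\sim k_*/(1-\beta')$. Use the coordinates $(x,y)$ and the numbers $\Lambda,T,d$ of Section 3. For small $\gamma>0$, define $\Lambda'$ by $d=(1+\gamma)\sqrt2\log\Lambda'$.

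Apply Lemma 3.4 on the rectangular torus with sides $\Lambda'$ and $T$. It gives a $T$-periodic solution $u^\flat(y)$ with mean $c_0$ and index zero on that torus. Let $w>0$ be the periodic ground state of $-\partial_y^2+W''(u^\flat)$. Testing with $w(y)\cos(2\pi x/\Lambda')$ shows that its eigenvalue is at least $-(2\pi/\Lambda')^2$. The same lower bound holds for quasi-periodic functions, as one sees by taking absolute values.

The function $u^\flat$ is also a critical point on the original torus, where

$$|\log\alpha|\,D\to\frac{8(1-|c_0|)}{3(1-\beta')}.$$

Expand perturbations on that torus in the modes $e^{2\pi ijx/\Lambda}$, whose coefficients are quasi-periodic in $y$. Only modes with $|j|<\Lambda/\Lambda'$ can be unstable. Each has $O(T)$ negative eigenvalues, since $W''\ge-1$. By (7), the index is at most

$$CT(1+\Lambda/\Lambda')=\alpha^{-\left(1-\frac{1-\beta'}{1+\gamma}\right)+o(1)}.$$

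For sufficiently small fixed $\gamma$, this is eventually below $N_\alpha$. Letting $\beta'\uparrow\beta$ completes the proof. □

## 5. Conclusion

For the conserved phase field on the square torus, the index-1 test behind CSDD admits many states besides a critical nucleus. Their number is at least of order $1/(\alpha\log^2\alpha)$, and with fixed relaxation constants their linear convergence rates can be as small as $O(\alpha^2\log^4\alpha)$. The test does guarantee

$$D\le\Big(\frac83+o(1)\Big)\frac{1-|c_0|}{|\log\alpha|},$$

and this constant cannot be lowered.

These statements are asymptotic. For the parameters used in [20] one has $k_*<1$, so our results do not call those computations into question. We have also not estimated the basins of attraction of the winding saddles.

Our count is only a lower bound, and we do not know whether its order is optimal. It would also be interesting to find the sharp constant in three dimensions. There the interfaces can no longer be cut into arcs, so Lemma 4.4 would need a different proof.
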